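# Variance Estimation in Heteroscedastic Nonparametric Regression with Unreported Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of a common variance scale in heteroscedastic regression usually take the weights as known, the standard example being averages of known numbers of replicates. We determine what can be achieved when the weights are not reported. Throughout, the errors are normal, the design is equally spaced, the variance lies in a compact interval, and the mean is Hölder of order $\alpha$. Suppose first that the replicate counts are arbitrary positive integers, and that the counts below a fixed bound which occur in a fixed fraction of the data have greatest common divisor one. For $\alpha>1/4$ the minimax rate is then exactly $n^{-1/2}(\log n)^{r}(\log\log n)^{1/4}$, where $r$ is the smallest of those counts. We also find the exact rate when the counts are restricted to any given set. Suppose next that the weights lie in a known closed set whose largest element is isolated and is taken by a fixed fraction of the data. For $\alpha>1/4$, root-$n$ estimation is possible if and only if this set is summable. For every $\alpha\in(0,1]$, the minimax exponent is $\min\{2\alpha,(1-\omega)/2\}$, where $\omega$ is a harmonic measure of the set.

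## 1. Introduction

We study the regression model
$$y_i=f(x_i)+\sigma\sqrt{c_i}\,Z_i,\qquad i=1,\dots,n,\tag{1}$$
in which $x_i=i/n$, the mean function $f$ is unknown, and the $Z_i$ are independent standard normal variables. Zhou et al. [1] estimated $\sigma^2$ for known weights $c_i$. In their motivating example, $r_i$ normal measurements are taken at $x_i$ and only their average is reported. Then $c_i=1/r_i$, and $\sigma^2$ is the variance of a single measurement. We ask what happens when the $r_i$ are not reported either.

For equal weights the problem is well understood. Rice [2] and Hall et al. [3] developed difference-based estimators. Tong and Wang [4] combined several lags by least squares, and Tong et al. [5] proved the result efficient. The estimators in [1] extend this method to known unequal weights. Wang et al. [6] treated smooth unknown variance functions and showed that a mean of Hölder order $\alpha<1/4$ limits the accuracy to $n^{-2\alpha}$. Recent work on random designs [7, 8] assumes a constant conditional variance. None of these methods applies to unknown weights that vary arbitrarily from point to point. Squared differences then estimate $\sigma^2n^{-1}\sum_i c_i$, and the two factors are confounded.

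Unknown individual variances have been studied as an obstacle to estimating a common mean [9, 10]. Closer to our question is the work of Ishwaran [11, 12]. He showed that structural parameters of many semiparametric mixtures cannot be estimated at the root-$n$ rate, even when the mixing distribution is countably discrete. In normal location mixtures with bounded means, the minimax rate for the variance is logarithmic [13], although an isolated atom can make it nearly polynomial [14]. We know of no earlier minimax rate for (1) with unreported counts.

We show that the counts are almost unnecessary. Suppose that $\alpha>1/4$ and that a fixed fraction of the responses are single measurements. Then the minimax root mean squared error is of exact order
$$\frac{\log n\,(\log\log n)^{1/4}}{\sqrt n}.\tag{2}$$
Single measurements can be replaced by any fixed collection of counts with greatest common divisor one, at the price of a higher power of $\log n$. The rate (2) depends on the counts being integers. If the remaining $1/c_i$ may be any real numbers in $[2,\infty)$, the exponent falls from $1/2$ to $\pi^{-1}\arccos(1/3)\approx0.392$. We explain both facts by finding the exponent for every closed set of weights with an isolated, frequently occurring maximum.

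Several of our tools have precedents. The duality between two-point bounds and estimators comes from Donoho and Liu [15] and Polyanskiy and Wu [16], and the latter evaluate it by complex analysis. Those results concern linear functionals on convex classes, whereas here a change in $\sigma^2$ moves the whole support of the nuisance distribution. Blaschke products enter as in the classical proof of the Müntz–Szász theorem [17]. Cancelling normal noise with imaginary noise goes back to Stefanski [18]. We use a version that requires no knowledge of the variances.

Section 2 constructs the estimators, and Section 3 states four theorems. Section 4 gives examples, Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. Methodology

Assume that $|f(x)-f(x')|\le L|x-x'|^\alpha$, where $0<\alpha\le1$ and $L>0$. Assume also that $\sigma^2\in I$, a known nondegenerate compact interval in $(0,\infty)$. The weights are deterministic and unknown, and they may appear in any order. They belong to a known set $\mathcal C\subset(0,1]$ such that $\mathcal C\cup\{0\}$ is closed. Fix $p\in(0,1)$. We consider two models.

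**Model A (unreported counts).** Here $c_i=1/r_i$, with $r_i$ in a known set $R$ of positive integers, possibly all of them. Fix an integer $M\ge1$. Call a count $r\le M$ *frequent* if at least $pn$ of the $r_i$ equal $r$. We assume that the frequent counts have greatest common divisor one, and we write $r_*$ for the smallest of them.

Some divisibility condition is needed. If all counts are even, then $(\sigma^2,r_i)$ and $(\sigma^2/2,r_i/2)$ give the same distribution.

**Model B (general weights).** Here $\mathcal C=\{1\}\cup\mathcal C_0$, with $\mathcal C_0\subset(0,\kappa]$ for some $\kappa\in(0,1)$. At least $pn$ of the weights equal $1$.

Put
$$\ell=\log n,\qquad \delta=\ell^{-3},\qquad D=\lceil\ell^5\rceil,\qquad m=\lceil\ell^K\rceil,$$
where $K=2M+16$ in Model A and $K=16$ in Model B.

We first remove the mean. An ordinary difference has variance $\sigma^2(c_i+c_{i-1})$, which destroys the structure of $\mathcal C$. We therefore use the complex sequence
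$$d_j=\sin\Big(\frac{\pi}{2m}\Big)\exp\Big\{\frac{\mathrm i\pi(2j-m-1)}{2m}\Big\},\qquad j=1,\dots,m,$$
extended with period $m$. It satisfies
$$\sum_{j=1}^m d_j=1,\qquad \sum_{j=1}^m|d_j|\le\frac\pi2,\qquad \sum_{j=1}^m|d_j|^2\le\frac3m,\qquad d_{j+1}^2=e^{2\pi\mathrm i/m}d_j^2.\tag{3}$$
Let $i(j)=i+j$ if $i\le n-m$, and $i(j)=i-j$ otherwise. Define the residuals
$$e_{il}=y_i-\sum_{j=1}^m d_{j+l}\,y_{i(j)},\qquad l=1,\dots,m.$$
As $l$ varies, the neighbors' contribution to $\mathbb Ee_{il}^2$ rotates through the $m$th roots of unity. Averaging over $l$ will cancel it, whatever the weights are.

For a real polynomial $Q(v)=\sum a_kv^k$, let $\psi_Q(y)=\sum a_ky^{2k}/(2k-1)!!$. Then $\mathbb E\psi_Q(\sqrt vZ)=Q(v)$ for a standard normal $Z$. Set
$$T_Q(\tau)=\operatorname{Re}\frac1{nm}\sum_{i,l}\psi_Q(e_{il}/\sqrt\tau).$$
This statistic estimates $n^{-1}\sum_iQ(c_i\sigma^2/\tau)$. If $Q$ nearly vanishes on $\mathcal C$, it is nearly centered at $\tau=\sigma^2$.

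The estimator has two steps.

1. Let $J=\lfloor\sqrt\ell\rfloor$ and $\hat\mu_k=T_{v^k}(1)$. Choose $\tilde\tau\in I$ and weights $\tilde c_i$ allowed by the model to minimize $\max_{k\le J}|n^{-1}\sum_i(\tilde\tau\tilde c_i)^k-\hat\mu_k|$ to within $1/n$.

2. Given a function $Q$ holomorphic in $|v-1|<1+\delta$, let $Q_D$ be its Taylor polynomial of degree $D$ at $v=1$. Take
$$\hat\sigma^2\in\arg\min\big\{|T_{Q_D}(\tau)|:\ \tau\in I,\ |\log(\tau/\tilde\tau)|\le1/m\big\}.\tag{4}$$

In Model A we use
$$Q(v)=\Pi(v)\Pi'(v)\,w^{M+2}B(w)\,e^{-t/w},\qquad B(w)=\prod_{r\in R,\ M<r\le\ell}\frac{w-w_r}{w+w_r}.\tag{5}$$
Here $w=v+\delta$, $w_r=1/r+\delta$, $\Pi(v)=\prod_{j\le M}(v-1/j)$, and $t\ge4$ is a sufficiently large constant. The choices of $Q$ for Model B are given in Section 6.

## 3. Main Results

The minimax risk over a class of triples $(f,\sigma^2,(c_i))$ is
$$\mathcal R_n=\inf_{\hat\sigma^2}\ \sup\ \{\mathbb E(\hat\sigma^2-\sigma^2)^2\}^{1/2}.$$
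Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the model and on fixed tuning constants. All bounds are for sufficiently large $n$.

**Theorem 1.** *In Model A, let $\alpha>1/4$ and put*
$$H_n=1+\sum_{r\in R,\ r\le\log n}\frac1r .$$

*(a) Uniformly over the model, the estimator defined by (4) and (5) satisfies*
$$\{\mathbb E(\hat\sigma^2-\sigma^2)^2\}^{1/2}\lesssim n^{-1/2}e^{r_*H_n}H_n^{1/4}.$$

*(b) Let $A\subset R\cap[1,M]$ have greatest common divisor one, and suppose that $p|A|<1$. Over the subclass in which every member of $A$ is frequent and $r_*=\min A$,*
$$\mathcal R_n\asymp n^{-1/2}e^{r_*H_n}H_n^{1/4}.$$

The estimator uses neither $A$, $r_*$, $\alpha$ nor $L$, so it attains all the rates in (b) simultaneously. When every count is permitted, $e^{H_n}\asymp\log n$, and the rate is $n^{-1/2}(\log n)^{r_*}(\log\log n)^{1/4}$.

**Theorem 2.** *In Model B, let $\alpha>1/4$. If $\sum_{c\in\mathcal C}c<\infty$, then $\mathcal R_n\asymp n^{-1/2}$. Otherwise, and in particular if $\mathcal C$ is uncountable, $\sqrt n\,\mathcal R_n\to\infty$.*

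**Theorem 3.** *In Model B, let $\omega$ be the probability that planar Brownian motion started at $1$ meets $\mathcal C_0$ before leaving the disc $|v-1|<1$. For every $\alpha\in(0,1]$,*
$$\mathcal R_n=n^{-\min\{2\alpha,\,(1-\omega)/2\}+o(1)}.$$

We always have $\omega<1$. Also, $\omega=0$ exactly when $\mathcal C_0$ has logarithmic capacity zero. For $\alpha\ge1/4$, not knowing the weights therefore costs a power of $n$ exactly when $\mathcal C_0$ has positive capacity.

**Theorem 4.** *In Model B, let $\mathcal C_0=(0,\kappa]$ and put*
$$\gamma=\frac1\pi\arccos\frac{\kappa}{2-\kappa}.$$
*If $2\alpha>\gamma$, then $\mathcal R_n\asymp(\sqrt{\log n}/n)^{\gamma}$.*

The lower bounds in Theorems 1, 2 and 4 hold even when $f=0$ is known.

## 4. Examples

Table 1 evaluates the theorems for $\alpha>1/4$. With known weights the rate would be $n^{-1/2}$ in every row.

**Table 1.** Minimax rates when the weights are not reported.

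| Possible values of $1/c_i$ | Frequent values | Rate |
|---|---|---|
| Powers of two, or squares | $1$ | $n^{-1/2}$ |
| $1$ and the primes | $1$ | $n^{-1/2}\log\log n\,(\log\log\log n)^{1/4}$ |
| Odd integers | $1$ | $n^{-1/2}(\log n)^{1/2}(\log\log n)^{1/4}$ |
| All positive integers | $1$ | $n^{-1/2}\log n\,(\log\log n)^{1/4}$ |
| All positive integers | $2$ and $3$ | $n^{-1/2}(\log n)^2(\log\log n)^{1/4}$ |
| $\{1\}\cup[2,\infty)$ | $1$ | $(\sqrt{\log n}/n)^{0.3918\ldots}$ |

The fifth row shows that the variance of one measurement is estimable at nearly the root-$n$ rate even if no response is a single measurement and no count is reported. The fourth and sixth rows differ only in whether $1/c_i$ must be an integer.

## 5. Conclusion

For normal errors and a mean of Hölder order above $1/4$, unreported replicate counts cost only logarithmic factors under the divisibility condition of Model A. In Model B, summability of the weight set decides root-$n$ estimability, and harmonic measure decides the exponent.

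These results are asymptotic. The tuning sequences were chosen to simplify the proofs and are too large for practical use, and we report no simulations. The proofs rely on normality and on knowing $\mathcal C$ and $p$, and also $M$ in Model A. We have not obtained exact constants, confidence intervals, or the exact logarithmic factors when the roughness of the mean determines the rate.

## 6. Proofs

We begin with six lemmas. Let $\phi$ be the standard normal density and $He_k$ the monic Hermite polynomials for $\phi$. Put
$$\beta_k=4^{-k}\binom{2k}{k}=\frac1\pi\int_0^1\frac{x^k\,dx}{\sqrt{x(1-x)}}\asymp(k+1)^{-1/2},\qquad \|Q\|_u^2=\mathbb E\,\psi_Q(\sqrt uZ)^2 .$$
For $0<u\le1$, let $q_0(u)$ and $q_1(u)$ be the maxima of $|Q|$ and $|Q'|$ on the disc $|v-u|\le u$. Define
$$\Lambda(u)=q_0(u)^{3/4}\{q_0(u)+q_1(u)\}^{1/4}.$$
The discs are nested, so $\Lambda$ is nondecreasing. Finally, let $\mathcal N$ be the set of complex numbers within distance $10/m$ of $\mathcal C$.

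**Lemma 5.** *Let $Q$ be a real polynomial of degree at most $D$, and let $0<u\le1$.*

*(a) If $Q(1-z)=\sum g_kz^k$, then $\|Q\|_1^2=\sum g_k^2/\beta_k$.*

*(b) $\|Q\|_u\lesssim\Lambda(u)$.*

*(c) $\|vQ'\|_1\le2D\|Q\|_1$, and $\mathbb E\,\psi_Q^{(k)}(\sqrt uZ)^2\lesssim D(2D)^k\|Q\|_1^2$ for all $k\ge0$.*

*Proof.* The polynomials $h_k=(-1)^kHe_{2k}/(2k-1)!!$ are orthogonal in $L^2(\phi)$. They satisfy $\mathbb Eh_k(Z)^2=1/\beta_k$ and $\mathbb Eh_k(\sqrt vZ)=(1-v)^k$. This gives (a).

For (b), write $Q(u(1-z))=\sum g_kz^k$. Parseval's identity gives $\sum g_k^2\le q_0(u)^2$ and $\sum k^2g_k^2\le q_1(u)^2$. Now apply (a) and Hölder's inequality.

In the variable $z=1-v$, the operator $v\,d/dv$ is $z\,d/dz-d/dz$. By (a), each term has norm at most $D$.

The identity $He_j'=jHe_{j-1}$ bounds the squared $L^2(\phi)$ norm of $\psi_Q^{(k)}$ by $(2D)^k\|Q\|_1^2$. For $u\ge1/2$, the $N(0,u)$ density is at most $\sqrt2\phi$. For $u<1/2$, Cramér's inequality $|He_j(y)|\le1.09\sqrt{j!}\,e^{y^2/4}$ gives $q(y)^2\lesssim De^{y^2/2}\,\mathbb Eq(Z)^2$ for every polynomial $q$ of degree at most $2D$. Since $\mathbb Ee^{uZ^2/2}\le\sqrt2$, (c) follows. □

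**Lemma 6.** *Let $Q$ be a real polynomial of degree at most $D$. Put $S(\lambda)=T_Q(\sigma^2/\lambda)$ and $\bar Q(\lambda)=n^{-1}\sum_iQ(\lambda c_i)$. With suprema over $|\lambda-1|\le3/m$,*
$$\sup_\lambda|\mathbb ES(\lambda)-\bar Q(\lambda)|\lesssim m^3n^{-2\alpha}\sup_{\mathcal N}|Q|,\tag{6}$$
$$\mathbb E\sup_\lambda|S(\lambda)-\mathbb ES(\lambda)|^2\lesssim\frac1n\Big\{\frac1n\sum_i\|Q\|_{c_i}^2+\frac{D^3}{m}\|Q\|_1^2\Big\}.\tag{7}$$

*Proof.* Write
$$e_{il}/\sigma=\xi_i+\theta_{il}+U_{il},\qquad \xi_i=\sqrt{c_i}Z_i,\qquad U_{il}=-\sum_jd_{j+l}\xi_{i(j)}.$$
By (3), the constants $\theta_{il}$ satisfy $|\theta_{il}|\lesssim(m/n)^\alpha$. Moreover,
$$V_{il}:=\mathbb E(\xi_i+U_{il})^2=c_i+e^{2\pi\mathrm il/m}V_i\qquad\text{with }|V_i|\le3/m.$$

Every complex linear combination $X$ of the $Z_i$ satisfies $\mathbb EX^{2k}=(2k-1)!!(\mathbb EX^2)^k$, and its odd moments vanish. With $P(v)=Q(\lambda v)$, Taylor expansion therefore gives
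$$\mathbb E\psi_P(e_{il}/\sigma)=\sum_{k\ge0}\frac{(2\theta_{il}^2)^k}{(2k)!}P^{(k)}(V_{il}).$$
Because $\deg P<m$, the average over $l$ of the term $k=0$ is exactly $P(c_i)$. Cauchy's inequality on a circle of radius $1/m$ gives $|P^{(k)}(V_{il})|\le k!\,m^k\sup_{\mathcal N}|Q|$. Summing over $k\ge1$ proves (6).

For (7), first take $\lambda=1$, and write $\psi=\psi_Q$. Expand
$$\psi(e_{il}/\sigma)=\psi(\xi_i)+\psi'(\xi_i)U_{il}+\rho_{il}.$$
The average of the first terms has variance at most $n^{-2}\sum_i\|Q\|_{c_i}^2$.

The average of the second terms is $-(nm)^{-1}\sum_{i,j}\psi'(\xi_i)\xi_{i(j)}$. Since $\psi'$ is odd, two summands are uncorrelated unless they involve the same unordered pair of indices. By Lemma 5(c), this average has variance $\lesssim D^2\|Q\|_1^2/(nm)$.

The variable $\theta_{il}+U_{il}$ is independent of $\xi_i$ and has $L^{2k}$ norm $\lesssim\sqrt{k/m}$. Also $|\theta_{il}|\le1/m$. Hence
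$$(\mathbb E|\rho_{il}|^2)^{1/2}\lesssim D^{1/2}\|Q\|_1\Big\{\frac{D^{1/2}}m+\sum_{k\ge2}\frac{(CkD/m)^{k/2}}{k!}\Big\}\lesssim\frac{D^{3/2}}m\|Q\|_1 .$$
Remainders with $|i-i'|>2m$ are independent, so their average has variance $\lesssim D^3\|Q\|_1^2/(nm)$. This proves (7) at $\lambda=1$. It also shows that $\operatorname{Var}T_Q(\sigma^2)\lesssim D\|Q\|_1^2/n$.

For general $\lambda$, put $Q_j=(v\,d/dv)^jQ$. Then
$$S(\lambda)=\sum_{j\ge0}\frac{(\log\lambda)^j}{j!}T_{Q_j}(\sigma^2),\qquad \|Q_j\|_1\le(2D)^j\|Q\|_1.$$
By Minkowski's inequality, the centered terms with $j\ge1$ contribute $O(n^{-1/2}D^{3/2}m^{-1}\|Q\|_1)$ to the $L^2$ norm of the supremum. □

**Lemma 7.** *In either model, $\mathbb P\{|\log(\tilde\tau/\sigma^2)|>1/m\}\le1/n$.*

*Proof.* Let $\nu$ and $\tilde\nu$ be the empirical distributions of the $\sigma^2c_i$ and the $\tilde\tau\tilde c_i$. By Lemmas 5 and 6, for $k\le J$ the estimator $\hat\mu_k$ of $\int v^kd\nu$ has bias at most $n^{-2\alpha+o(1)}$ and standard deviation at most $n^{-1/2+o(1)}$.

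A polynomial of degree $2J$ in normal variables has $L^4$ norm at most $3^J$ times its $L^2$ norm [19, Chapter 5]. Put $b=\min(\alpha,1/8)$. Markov's inequality shows that, with probability at least $1-1/n$, all $J$ errors are at most $n^{-b}$. On this event the first $J$ moments of $\nu$ and $\tilde\nu$ differ by at most $3n^{-b}$.

We claim that $\tilde\tau-\sigma^2\to0$ uniformly on this event. Otherwise, compactness gives two limiting pairs $(\tau,\mu)$ and $(\tau',\mu')$ with $\tau\ne\tau'$ under which the variances have the same distribution. Here $\mu$ and $\mu'$ are probability measures on $\mathcal C\cup\{0\}$ that satisfy the frequency condition of the model.

In Model B, both $\tau$ and $\tau'$ equal the largest support point of that distribution, a contradiction. In Model A, $r\tau'/\tau$ is an integer for every $r$ that is frequent under $\mu$. Bézout's identity makes $\tau'/\tau$ an integer. By symmetry so is $\tau/\tau'$, again a contradiction.

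Now let $c^\circ$ be a frequent weight of the true model, with $c^\circ=1$ in Model B. It is one of finitely many isolated points of $\mathcal C$. Take a fixed smooth function $g$ that equals $x-1$ near $x=1$ and is supported in a sufficiently small neighborhood of $1$. By the claim,
$$\int g\Big(\frac v{\tilde\tau c^\circ}\Big)d\tilde\nu=0,\qquad\Big|\int g\Big(\frac v{\tilde\tau c^\circ}\Big)d\nu\Big|\ge p\,\Big|\frac{\sigma^2}{\tilde\tau}-1\Big| .$$
By Jackson's theorem, the integrand is within $O(J^{-2K-1})$ of a polynomial of degree $J$ on $[0,\max I]$. That polynomial is bounded on the interval, so its coefficients are $e^{O(J)}=n^{o(1)}$. The two integrals therefore differ by $O(J^{-2K-1})=o(1/m)$. □

**Lemma 8.** *Let $Q$ be holomorphic in $|v-1|<1+\delta$, real on the real axis, and bounded by $n^2$. Suppose that, for the true weights, numbers $\Gamma\ge1/n$ and $\epsilon\ge n^{-1/2}$ satisfy*

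*(i) $|n^{-1}\sum_iQ(c_i)|\le\Gamma\epsilon$;*

*(ii) $n^{-1}\sum_ic_iQ'(\lambda c_i)\ge\Gamma$ for $|\lambda-1|\le3/m$;*

*(iii) $\{n^{-1}\sum_i\Lambda(c_i)^2\}^{1/2}+D^{3/2}m^{-1/2}\Lambda(1)\le\Gamma\epsilon\sqrt n$;*

*(iv) $|Q|\le\Gamma m$ on $\mathcal N$.*

*Then the estimator (4) has root mean squared error $\lesssim\epsilon+m^4n^{-2\alpha}$.*

*Proof.* On $|v-1|\le1+\delta/2$, both $Q-Q_D$ and its derivative are $O(e^{-\ell^2/4})$. So $Q_D$ satisfies (i)–(iv) up to constant factors.

Apply Lemmas 5 and 6 to $Q_D$. The variable $W=\sup_\lambda|S(\lambda)-\bar Q_D(\lambda)|$ has $L^2$ norm $\lesssim\Gamma(\epsilon+m^4n^{-2\alpha})$.

Outside the exceptional event of Lemma 7, $\sigma^2$ is a candidate in (4), and $\hat\lambda=\sigma^2/\hat\sigma^2$ satisfies $|\hat\lambda-1|\le3/m$. Hence $|\bar Q_D(\hat\lambda)|\le|\bar Q_D(1)|+2W$. Conditions (i) and (ii) then give $|\hat\lambda-1|\lesssim\epsilon+W/\Gamma$. The exceptional event adds $O(1/n)$ to the mean squared error. □

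For the lower bounds, let $\mathbb D$ be the unit disc. For a real power series $G=\sum g_kz^k$, put
$$\|G\|^2=\sum g_k^2/\beta_k\ \ge\ \sum g_k^2=\|G\|_{H^2}^2 .$$
Write $z^\epsilon=z+\epsilon(1-z)$. Replacing $z$ by $z^\epsilon$ multiplies the variance $1-z$ by $1-\epsilon$.

**Lemma 9.** *Let $\mathcal A\subset\mathcal C$ be finite, with $1\in\mathcal A$ and $p|\mathcal A|<1$. Let $\mathcal R$ be the minimax risk when $f=0$ and each member of $\mathcal A$ is taken by at least $pn$ weights. There are constants $\eta_*,C>0$ with the following property. If $\epsilon\le\eta_*$ and $\mathcal R<\eta_*\epsilon$, then there exist a real power series $G$ and a point $x\in1-\mathcal A$ such that*
$$\|G\|\le C\sqrt n,\qquad G(x^\epsilon)-G(x)=1,$$
$$G(z)\le0\quad\text{and}\quad G(z^\epsilon)\ge-C\qquad\text{for all }z\in1-\mathcal C.\tag{8}$$
*In particular, $|G(x)|\le C+1$, and for each $z\in1-\mathcal C$ the interval $[z,z^\epsilon]$ contains a point where $|G|\le C$.*

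*Proof.* Rescale so that $\max I=1$. Fix $p'>p$ with $q=1-p'|\mathcal A|>0$. Draw the weights independently from $p'\sum_{c\in\mathcal A}\delta_c+q\mu$, where $\mu$ is a finitely supported probability measure on $\mathcal C$. The frequency condition then holds with probability $1-o(1)$, uniformly in $\mu$.

Let $P_\mu$ and $P'_\mu$ be the densities of one observation when $\sigma^2=1$ and $\sigma^2=1-\epsilon$. Note that $P_\mu\ge p'\phi$.

Suppose that $\int(P_\mu-P'_{\mu'})^2/\phi\le p'/(10n)$ for some $\mu$ and $\mu'$. Then the $\chi^2$ divergence between the two samples is at most $e^{1/10}-1$. Le Cam's two-point argument gives $\mathcal R\gtrsim\epsilon$, which is impossible for small $\eta_*$.

Thus the convex sets $\{P_\mu/\phi\}$ and $\{P'_\mu/\phi\}$ are at distance $\Delta_0\gtrsim n^{-1/2}$ in $L^2(\phi)$. Separate them by an even function $\psi=\sum g_kh_k$ of norm one. Then $G_0(z)=\mathbb E\psi(\sqrt{1-z}\,Z)=\sum g_kz^k$ satisfies $\|G_0\|=1$ and
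$$p'\sum_{x\in1-\mathcal A}\{G_0(x^\epsilon)-G_0(x)\}+q\Big\{\inf_{z\in1-\mathcal C}G_0(z^\epsilon)-\sup_{z\in1-\mathcal C}G_0(z)\Big\}\ge\Delta_0 .$$

Let $\Delta$ be the largest increment in the sum, and let $b$ be the supremum. The last brace is at most $\Delta$, so $\Delta\ge\Delta_0$. The display also shows that this brace is at least $-\Delta/q$.

Point evaluations are bounded on compact subsets of $\mathbb D$, so $\Delta\lesssim1$. Since $G_0(0)\le b\le G_0(\epsilon)+\Delta/q$, we also have $|b|\lesssim1$. Take $G=(G_0-b)/\Delta$. The last assertion follows from (8) and the intermediate value theorem. □

For a relatively closed set $E\subset\mathbb D$ and $z\notin E$, let $\omega(z,E)$ be the probability that Brownian motion from $z$ meets $E$ before leaving $\mathbb D$. The next lemma collects classical facts.

**Lemma 10** (see [20, Theorem 3.4.3] for (c), and [21] for (a) and (b)).

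*(a) If $h\ge0$ is superharmonic in $\mathbb D$ and $h\ge1$ on $E$ outside a polar set, then $h(z)\ge\omega(z,E)$.*

*(b) If $E\subset(0,1)$ is a finite union of nondegenerate compact intervals, there is a finite measure $\mu$ on $E$ whose potential*
$$U^\mu(z)=\int\log\Big|\frac{1-az}{z-a}\Big|\,d\mu(a)$$
*equals $1$ on $E$ and $\omega(z,E)$ elsewhere in $\mathbb D$.*

*(c) Let $u_n\ge0$ be subharmonic in $\mathbb D$ and locally uniformly bounded. The upper semicontinuous regularization $u$ of $\limsup u_n$ is subharmonic and equals $\limsup u_n$ outside a polar set. For each $z$ and $\eta>0$, the bound $u_n\le u(z)+\eta$ holds on a fixed neighborhood of $z$ for all large $n$.*

### 6.1. Proof of Theorem 1

Write $H=H_n$, and note that $e^H\lesssim\ell$.

**Upper bound.** Let $Q$ be as in (5). Put $s=1/w$ and $s_r=1/w_r$. Each factor of $B$ satisfies
$$\Big|\frac{w-w_r}{w+w_r}\Big|^2=1-\frac{4s_r\operatorname{Re}s}{|s_r+s|^2}.$$
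For $r\le\ell$,
$$\frac{s_r}{(s_r+|s|)^2}\ge\frac1r-\frac{8|s|}{r^2}.$$
Summed over the factors with $r>|s|$, the right side is at least $H-\log(1+|s|)-C$. Let $B_r$ denote $B$ with the factor indexed by $r$ omitted. It follows that
$$|B(w)|+|B_r(w)|\lesssim e^{-2\rho H}(1+|s|)^{2\rho}\qquad\text{if }\operatorname{Re}s\ge\rho,\ \ 0<\rho\le M.\tag{9}$$
Also, $|w^2B'(w)|\le2\sum_rw_r|B_r(w)|$ for $\operatorname{Re}w>0$, and $\sum_rw_r=H+O(1)$.

Let $j\le M$. On the disc $|v-1/j|\le1/j$ we have $\operatorname{Re}s\ge1/(2/j+\delta)$. So (9) gives $|Q|\lesssim e^{-jH}$ and $|Q'|\lesssim He^{-jH}$ there. Therefore
$$\Lambda(1/j)\lesssim e^{-jH}H^{1/4},\qquad j\le M.\tag{10}$$

We next evaluate $Q$ and $Q'$ on $\mathcal C$. In the first two cases below, the constants do not depend on $t$.

- For $j\le M$, we have $Q(1/j)=0$. Taking logarithms gives $B(w_j)\asymp e^{-2jH}$. Hence $Q'(1/j)\gtrsim e^{-tj}e^{-2jH}$.

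- For $r\in R$ with $M<r\le\ell$, we have $Q(1/r)=0$ and $s_r\ge\max(M+\frac12,r/2)$. By (9) with $\rho=M$,
$$|Q'(1/r)|\lesssim e^{-ts_r}(1+r)^{2M}e^{-2MH}\lesssim e^{-(t-1)(M+1/2)}e^{-2MH}.$$

- For $r>\ell$, we have $s_r\ge\ell/2$. Since $t\ge4$, it follows that $|Q(1/r)|+|Q'(1/r)|\le1/n$.

We can thus fix $t$ so that, for all $r\in R$ with $r>M$,
$$|Q'(1/r)|\le\frac p{4M}\min_{j\le M}Q'(1/j).$$
Put
$$V=\frac1n\sum_{i:\,r_i\le M}e^{-2r_iH}\ \ge\ pe^{-2r_*H}\ \gtrsim\ \ell^{-2M}.$$
At least $pn$ counts are at most $M$, so their positive contributions dominate, and $n^{-1}\sum_ic_iQ'(c_i)\gtrsim V$.

The function $Q$ is bounded by a constant on $|v-1|<1+\delta$. Hence $|Q''|\lesssim\delta^{-2}$ on $[0,1+3/m]$. Replacing $c_i$ by $\lambda c_i$ inside $Q'$ changes the last average by $O(\ell^6/m)=o(V)$. Conditions (ii) and (iv) of Lemma 8 therefore hold with $\Gamma\asymp V$.

By (10), the monotonicity of $\Lambda$, and the bound $D^{3/2}m^{-1/2}\lesssim\ell^{-M}$, the left side of (iii) is $\lesssim H^{1/4}V^{1/2}$. The left side of (i) is at most $1/n$. So Lemma 8 applies with $\epsilon\asymp H^{1/4}(nV)^{-1/2}$. Since $\alpha>1/4$, the term $m^4n^{-2\alpha}$ is negligible. This proves (a) and the upper bound in (b).

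**Lower bound.** Use only counts $r\ge r_*=\min A$, and rescale the weights to $r_*/r$. Put $z_r=1-r_*/r$ and
$$\epsilon=\eta\,n^{-1/2}e^{r_*H}H^{1/4},$$
where $\eta>0$ is a small constant. Suppose that $\mathcal R_n<\eta_*\epsilon$, and take $G$ and $x$ from Lemma 9. The constants below do not depend on $\eta$.

Let $k=\lfloor\ell/20\rfloor$. For each $r\in R$ with $M<r\le k$, choose $a_r\in[z_r,z_r^\epsilon]$ with $|G(a_r)|\le C$. These points lie to the right of $y=x^\epsilon$, at a distance bounded below. The function $F(z)=\{G(z)-G(x)\}/(z-x)$ then satisfies
$$F(y)\ge1/\epsilon,\qquad|F(a_r)|\lesssim1,\qquad\|F\|\le\frac{\|G\|}{1-x}\lesssim\sqrt n .$$
The norm bound holds because the backward shift of coefficients is a contraction for $\|\cdot\|$.

Let $\mathcal B(z)=\prod_r(a_r-z)/(1-a_rz)$. The residue theorem, applied to $F(z)/\{\mathcal B(z)(z-y)\}$, gives
$$\frac{F(y)}{\mathcal B(y)}=\Big\langle F,\frac{\mathcal B}{1-yz}\Big\rangle_{H^2}+\sum_r\frac{F(a_r)}{\mathcal B'(a_r)(y-a_r)}.\tag{11}$$
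Put $\Sigma=\sum_r(1-a_r)=r_*H+O(1)$. Then
$$0<\mathcal B(y)\le\prod_ra_r\le e^{-\Sigma}.$$

To bound the inner product, note that each factor of $\mathcal B$ has squared modulus
$$1-\frac{(1-|z|^2)(1-a_r^2)}{|1-a_rz|^2}.$$
Hence $|\mathcal B(z)|^2\le\exp\{-\Sigma(1-|z|^2)/4\}$. Write $\mathcal B(z)/(1-yz)=\sum b_jz^j$. The integral formula for $\beta_j$ and Parseval's identity give
$$\sum_j\beta_jb_j^2\lesssim\int_0^1\frac{e^{-\Sigma(1-u)/4}}{\sqrt{u(1-u)}}\,du\lesssim(1+\Sigma)^{-1/2}\lesssim H^{-1/2}.$$
By the Cauchy–Schwarz inequality, the inner product in (11) is $O(\sqrt n\,H^{-1/4})$.

To bound the sum, write $a_r=1-r_*/t_r$, where $t_r\in[r,r+\frac12]$. For $j\ne r$,
$$\Big|\frac{a_j-a_r}{1-a_ja_r}\Big|=\frac{|t_j-t_r|}{t_j+t_r-r_*}\ge\frac{|j-r|}{4k}.$$
Inserting the missing indices $j\le k$ only decreases the product of these lower bounds. Consequently,
$$|\mathcal B'(a_r)|\ge\frac{(r-1)!\,(k-r)!}{(4k)^{k-1}}\ge(8e)^{-k}\ge n^{-1/5}.$$

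Now (11) yields
$$1/\epsilon\lesssim\ell\,n^{1/5}+\sqrt n\,e^{-r_*H}H^{-1/4}.$$
The first term is $o(1/\epsilon)$, and the second equals $\eta/\epsilon$. This is a contradiction for small $\eta$. □

### 6.2. Proof of Theorem 2

Suppose that $\sum_{c\in\mathcal C}c<\infty$. With $w=v+\delta$, take
$$Q(v)=(v-1)w^2B(w)^2e^{-4/w},\qquad B(w)=\prod_{c\in\mathcal C_0,\ c\ge1/\ell}\frac{w-c-\delta}{w+c+\delta}.$$
The sum of $c+\delta$ over the factors is bounded, and $c\le\kappa<1$. Hence $B(1+\delta)\gtrsim1$, and $|w^2B'(w)|\lesssim1$ for $\operatorname{Re}w>0$. It follows that $Q(1)=0$, that $Q'(1)\gtrsim1$, and that $|Q|+|Q'|\lesssim1$ on $|v-1|<1+\delta$.

At points $c\in\mathcal C_0$ with $c\ge1/\ell$, both $Q$ and $Q'$ vanish. At the other points of $\mathcal C_0$, both are $O(n^{-2})$. Also $|Q''|\lesssim\delta^{-2}=o(m)$ on $[0,1+3/m]$. Lemma 8 therefore applies with $\Gamma\asymp1$ and $\epsilon\asymp n^{-1/2}$. The matching lower bound is the parametric one for $f=0$ and $c_i\equiv1$.

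Conversely, suppose that $\sqrt n\,\mathcal R_n$ is bounded along a subsequence. Apply Lemma 9 with $\mathcal A=\{1\}$ and $\epsilon=C_1/\sqrt n$, where $C_1$ is large. The resulting functions $\epsilon G_n$ are bounded in $H^2$. A further subsequence converges locally uniformly to some $G\in H^2$.

The identity $G_n(\epsilon)-G_n(0)=1$ gives $G'(0)=1$. The two inequalities in (8) give $G=0$ on $1-\mathcal C$. The zeros of a nonzero $H^2$ function are countable and satisfy the Blaschke condition $\sum(1-|z|)<\infty$. Hence $\sum_{c\in\mathcal C}c<\infty$. □

### 6.3. Proof of Theorem 3

Let $E=1-\mathcal C_0$, so that $\omega=\omega(0,E)$.

**A general upper bound.** Put
$$z=z(v)=\frac{1-v}{1+\delta},\qquad\zeta=\frac{1+z}{1-z}=\frac{2+2\delta}{v+\delta}-1.$$
Suppose that $\Phi$ is holomorphic in $\mathbb D$, is real on the real axis, and has the following properties.

- (P1) $|\Phi|\le1$ and $|1-z|^2|\Phi'(z)|\lesssim\ell$.
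- (P2) $\Phi$ has no zeros in a fixed neighborhood of $0$, and $a:=|\Phi(0)|\ge1/n$.
- (P3) For some fixed $\eta_0>0$, we have $|\Phi(z(v))|\le n^{-\eta_0}a$ whenever $v$ is within $10/m$ of $\mathcal C_0$.

Take $Q(v)=(v-1)(1-z)^2\Phi(z)/\Phi(0)$. Then $Q(1)=0$ and $Q'(1)=1$. By (P1), $\Lambda(1)\lesssim\ell^{1/4}/a$.

Harnack's inequality for $-\log|\Phi|$ gives $|\Phi|\lesssim a$ on $|z|\le1/\ell$. Cauchy's inequality then gives $Q'(\lambda)=1+o(1)$ for $|\lambda-1|\le3/m$. Similarly, (P3) gives $Q'(\lambda c)=o(1)$ uniformly over $c\in\mathcal C_0$. These bounds on $\Phi$ also show that $|Q|\lesssim1$ on $\mathcal N$. Lemma 8 with $\Gamma=p/2$ yields
$$\mathcal R_n\lesssim\frac1a\sup_{c\in\mathcal C_0}|\Phi(z(c))|+\frac{\ell^{1/4}}{a\sqrt n}+m^4n^{-2\alpha}.\tag{12}$$

**Choice of $\Phi$.** Fix $0<\eta<(1-\omega)/6$. Let $E_1\subset(0,1)$ be a small closed neighborhood of $E\cap[0,1-\eta]$ in the real line, consisting of finitely many intervals. By continuity of Brownian paths, we may arrange that $\omega(0,E_1)\le\omega+\eta$.

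Let $\mu$ be the measure of Lemma 10(b) for $E_1$. Approximate it weakly by measures $\nu=k^{-1}\sum_j\delta_{a_j}$ with finitely many $a_j\in E_1$. By Dini's theorem, the potentials of $\mu$ with truncated kernels converge uniformly to $1$ on $E_1$. We can therefore fix $\nu$ with
$$U^\nu\ge1-\eta\ \text{ on }E_1,\qquad U^\nu(0)\le\omega+2\eta.$$
If $E\cap[0,1-\eta]$ is empty, take $\nu=0$ and $k=1$. Define
$$\Phi_0(z)=e^{-\eta k\zeta}\prod_j\frac{a_j-z}{1-a_jz},\qquad\Phi=\Phi_0^{\lfloor\ell/(2k)\rfloor}.$$
Then (P1) and (P2) hold, with $a\ge n^{-(\omega+3\eta)/2}$.

Let $v$ be within $10/m$ of some $c\in\mathcal C_0$. If $c\ge\eta$, then $z(v)$ is within $o(1)$ of $E_1$, and the product has modulus at most $e^{-k(1-2\eta)}$. If $c<\eta$, then $v+\delta=(c+\delta)(1+o(1))$, so $\operatorname{Re}\zeta\ge1/\eta$. In both cases $|\Phi(z(v))|\lesssim n^{-(1-2\eta)/2}$.

Thus (P3) holds, and (12) gives
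$$\mathcal R_n\lesssim\ell^{1/4}n^{-(1-\omega-5\eta)/2}+m^4n^{-2\alpha}.$$
Since $\eta$ is arbitrarily small, the upper bound follows.

**Lower bound from the weights.** Suppose that $\mathcal R_n<\eta_*\epsilon$ along a subsequence, where $\epsilon=n^{-b/2}$ and $b>0$ is fixed. We show that $b\le1-\omega$.

Take $G_n$ from Lemma 9 with $\mathcal A=\{1\}$. Apply Lemma 10(c) to $u_n=2\ell^{-1}\log^+|G_n|$. Since $\|G_n\|\lesssim\sqrt n$, the resulting function $u$ satisfies $0\le u\le1$. By Cauchy's inequality, for each $z\in\mathbb D$ and $\eta>0$,
$$|G_n'|\lesssim n^{(u(z)+\eta)/2}\quad\text{on a fixed neighborhood of }z.\tag{13}$$

Let $z\in E$. There is a point within $\epsilon$ of $z$ at which $|G_n|\le C$. So (13) gives
$$\limsup u_n(z)\le\max\{0,u(z)-b\}.$$
Outside a polar set the left side equals $u(z)$, which forces $u(z)=0$. Lemma 10(a), applied to $1-u$, now gives $u(0)\le1-\omega$.

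Finally, $G_n(\epsilon)-G_n(0)=1$ and (13) give $b\le u(0)$. Hence $\mathcal R_n\ge n^{-(1-\omega)/2-o(1)}$.

**Lower bound from the mean.** We recall the moment-matching argument of Wang et al. [6]. Take $c_i\equiv1$ and $\sigma^2=\min I$. Fix an integer $k>1/(4\alpha)$. By Gauss–Hermite quadrature, there is a bounded variable $U$ with the same first $2k-1$ moments as $Z$.

Let $f$ be piecewise linear with $f(x_i)=\sigma tU_i$, where the $U_i$ are independent copies of $U$ and $t=\eta n^{-\alpha}$. For small $\eta$, this $f$ satisfies the Hölder condition. The densities $P_1$ of $Z+tU$ and $P_0$ of $N(0,1+t^2)$ satisfy $P_0\ge\phi/2$ and
$$\int\frac{(P_1-P_0)^2}{\phi}=\sum_{j\ge2k}\frac{t^{2j}(\mathbb EU^j-\mathbb EZ^j)^2}{j!}=O(t^{4k})=o(1/n).$$
So this random $f$ with variance $\sigma^2$ cannot be distinguished from $f=0$ with variance $\sigma^2(1+t^2)$. Hence $\mathcal R_n\gtrsim n^{-2\alpha}$. □

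### 6.4. Proof of Theorem 4

Write $W=n/\sqrt\ell$.

**Upper bound.** Keep $z$ and $\zeta$ as in Section 6.3, and let $\zeta_\kappa$ be the value of $\zeta$ at $v=\kappa$. Define $t$ by $e^{\pi t}=W$, and put
$$\Phi=\frac{\cosh(t\vartheta)}{\cosh(t\pi/2)},\qquad\vartheta=\arccos(\zeta/\zeta_\kappa),\qquad0\le\operatorname{Re}\vartheta<\pi/2 .$$
Since $\cosh$ is even, $\Phi$ is holomorphic throughout $\operatorname{Re}\zeta>0$. It is real on the real axis and bounded by one, and its zeros lie in $\zeta\ge\zeta_\kappa$.

We have
$$|1-z|^2|\Phi'(z)|=\frac{2t\,|\sinh t\vartheta|}{\zeta_\kappa|\sin\vartheta|\cosh(t\pi/2)},\qquad|\sin\vartheta|\ge\frac2\pi|\vartheta| .$$
The first expression is $O(t)$ if $|\vartheta|\ge1$, and $O(t^2e^{t-t\pi/2})$ otherwise. So (P1) holds.

At $z=0$ we have $\vartheta=\pi\gamma+O(\delta)$. Thus $a\asymp W^{\gamma-1/2}$, and (P2) holds.

At $v\in\mathcal C_0$, the number $\vartheta$ is purely imaginary, so $|\Phi|\lesssim W^{-1/2}$. Within $10/m$ of $\mathcal C_0$, the ratio $u=\zeta/\zeta_\kappa$ has the form $u_0(1+o(1))$ with $u_0\ge1$, uniformly. The identity $2\cos(\operatorname{Re}\vartheta)=|u+1|-|u-1|$ then gives $\operatorname{Re}\vartheta=o(1)$. Hence $|\Phi|\le n^{o(1)}W^{-1/2}$ there, and (P3) holds.

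The first two terms of (12) are both $O(W^{-\gamma})$. The third is smaller because $2\alpha>\gamma$.

**Lower bound.** Let $\epsilon=\eta W^{-\gamma}$, and suppose that $\mathcal R_n<\eta_*\epsilon$. Take $G$ from Lemma 9 with $\mathcal A=\{1\}$. Both inequalities in (8) apply on $E'=[(1-\kappa)^\epsilon,1)$. Therefore $F(z)=\{G(z)-G(0)\}/z=\sum f_kz^k$ satisfies
$$F(\epsilon)=1/\epsilon,\qquad|F|\le C\text{ on }E',\qquad\|F\|\lesssim\sqrt n,$$
with constants independent of $\eta$.

We first improve the bound on the $H^2$ norm. On the disc $|z|<1-\kappa/8$ we have $|F|\lesssim\sqrt n$. On its subinterval $[1-\kappa/2,1-\kappa/4]$ we have $|F|\le C$. Apply Lemma 10(a) in this disc to $\log(C'\sqrt n/|F|)/\log\sqrt n$, with $C'$ large. It gives a constant $b>0$ such that $|F|\lesssim n^{1/2-b}$ on $|z|\le1/2$.

Hence $|f_k|\lesssim2^kn^{1/2-b}$. Use this bound for $k\le b\ell$, and use $\|F\|\lesssim\sqrt n$ for $k>b\ell$. We obtain
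$$\|F\|_{H^2}^2\lesssim n^{1-(2-\log4)b}+n/\sqrt\ell\lesssim W.$$

Let $h$ be the Poisson integral of the boundary values of $|F|^2$. Then $|F|^2\le h$ and $h(\epsilon)\lesssim W$. The function $h/W-\log(|F|^2/W)$ is nonnegative and superharmonic, and it is at least $\log(W/C^2)$ on $E'$. By Lemma 10(a),
$$|F(\epsilon)|^2\lesssim W^{1-\omega(\epsilon,E')}.$$

The conformal map $z\mapsto\arccos\{\zeta(z)/\zeta(x)\}$, with $\zeta(z)=(1+z)/(1-z)$, shows that
$$\omega\big(z,[x,1)\big)=1-\frac2\pi\arccos\frac{\zeta(z)}{\zeta(x)},\qquad0\le z<x<1 .$$
So $1-\omega(\epsilon,E')=2\gamma+O(\epsilon)$. Since $\epsilon\log W\to0$, we conclude that $1/\epsilon\lesssim W^\gamma=\eta/\epsilon$. This is a contradiction for small $\eta$. □
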